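# Interim versus Ex Post Privacy under Independent Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much does a designer gain by adopting Prediction Privacy in place of differential privacy? The first protects an individual against an observer who knows only the prior. The second also protects her against an observer who knows everyone else's data. I show that when types are independent and the privacy budget $\delta$ is at most one, the two standards permit approximately the same interim allocations. Every prediction-private mechanism has a differentially private counterpart, with the same budget and the same $N$ individuals, that reproduces all of its interim effects scaled by a common factor. With nonnegative private values and confidential transfers, differential privacy therefore retains an $\Omega(1/\log(2+\min\{N\delta^2,\log|A|\}))$ share of the optimal revenue, and of the optimal welfare gain, in any Bayesian design problem with finite outcome set $A$. With a larger budget $\varepsilon\in[\delta,1]$, a logit mechanism matches the interim allocations up to a relative error of $(10\delta/\varepsilon)^{1/3}$, whatever the size of the problem. The comparison breaks down if types are correlated or the objective is not additive in types.

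**Keywords:** Prediction Privacy, Differential Privacy, Interim Allocations, Mechanism Design

## 1. Introduction

A public decision reveals something about the people whose reports produced it. A regulator who wants to limit this leakage must first decide how much the observer already knows. T. Liu (2026) derives two worst-case privacy measures from two answers. Under *Prediction Privacy*, the observer starts from the prior and tries to predict one individual's type. Under *differential privacy*, he also knows the types of all other individuals.

Differential privacy is the more robust guarantee. It does not depend on a prior, it survives side information, and its losses at most add up across releases. Prediction Privacy has none of these properties. Its attraction is that it appears to leave the designer far more room.

Table 1 illustrates. Three voters, each independently and equally likely to favor or oppose a project, decide by majority rule. If the other two votes are split, the decision reveals the remaining vote, so the differential privacy loss is infinite. If the other votes are unknown, the decision shifts the odds by a factor of three, so the prediction privacy loss is $\log 3$. As the electorate grows, the first loss stays infinite and the second goes to zero.

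**Table 1:** Probability that the project is approved under majority rule.

| Own vote | No other supporter | One other supporter | Two other supporters | Interim probability |
|---|---|---|---|---|
| Against | 0 | 0 | 1 | 1/4 |
| For | 0 | 1 | 1 | 3/4 |

The two measures can thus disagree completely about a given mechanism. The designer, however, is free to change the mechanism. What matters for the choice of a standard is whether the objectives she can reach under one can also be reached under the other.

I approach this question through an analogy with incentives. Prediction Privacy restricts the last column of Table 1, as Bayesian incentive compatibility does. Differential privacy restricts every column, as dominant-strategy incentive compatibility does. Under independent private values, interim allocations determine welfare, incentives, and attainable revenue. One can therefore ask whether privacy admits a counterpart to the equivalence between Bayesian and dominant-strategy implementation.

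Theorem 1 gives an approximate counterpart. Suppose types are independent, and take any mechanism whose prediction privacy loss is at most $\delta\le1$. Then some mechanism with *differential* privacy loss at most $\delta$ looks, to every type of every individual, exactly like running the original mechanism with probability $\alpha$ and ignoring all reports otherwise. The factor is

$$\alpha=\frac{c}{\log\big(2+\min\{N\delta^2,\ \log(1/p_{\min})\}\big)},$$

where $c$ is a universal constant, $N$ is the number of individuals, and $p_{\min}$ is the probability of the rarest outcome. The type spaces and the outcome set are arbitrary finite sets, and individuals need not be symmetric. I do not know whether the logarithmic term is necessary, and the constant I obtain is small.

A larger budget gives a closer match. Theorem 2 shows that, for $\delta\le\varepsilon\le1$, a logit mechanism with differential privacy loss at most $\varepsilon$ reproduces the interim allocations up to a relative error of $(10\delta/\varepsilon)^{1/3}$. This bound involves no other feature of the problem. As a consequence, for small $\delta$ and fixed $p_{\min}$, any $\alpha<1$ can be reached by multiplying the budget by a constant.

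I then turn to design with incentive constraints, which T. Liu (2026) leaves for future research. Scaling all interim effects by one factor preserves Bayesian incentive compatibility. Proposition 1 concludes that, with nonnegative independent private values and confidential transfers, the optimal revenues under the two standards differ by a factor that is at most doubly logarithmic in the number of outcomes. The same holds for welfare gains. For values on a bounded integer scale, as in approval voting, Theorem 3 bounds the ratio of welfare gains by a constant that depends only on the scale.

### Related Literature

The closest paper is T. Liu (2026), which provides decision-theoretic foundations for both measures and compares them in a common-value voting model. That model has correlated signals, so it lies outside my assumptions. The benchmark prediction privacy measure has the form of a Pufferfish guarantee (Kifer and Machanavajjhala, 2014). Other notions that rely on the observer's uncertainty appear in Bhaskar et al. (2011), Bassily et al. (2013), and, for mechanism design, Leung and Lui (2012). Eilat, Eliaz, and Mu (2021) and Strack and Yang (2024) study design under related restrictions on posteriors.

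Several results lead from such notions to differential privacy by asking more of the mechanism. Kifer and Machanavajjhala (2014) require protection under *every* product prior. Bai et al. (2026) require linear composition. Blanc, Pires, and Pitassi (2026) show that measures satisfying strong composition and three other axioms are equivalent to approximate differential privacy, up to a polynomial increase in sample size. My hypothesis involves one prior and no composition property, and I add no individuals. In exchange, I preserve only interim allocations.

The form of the question comes from Manelli and Vincent (2010) and Gershkov et al. (2013), who prove the equivalence of Bayesian and dominant-strategy implementation for one-dimensional types and linear utilities. My equivalence is approximate, but it needs neither restriction. My constructions use the exponential mechanism of McSherry and Talwar (2007), which has the same form as the logit rule of Matějka and McKay (2015). Its standard guarantee is an additive loss of order $\log|A|/\varepsilon$ relative to the first best. That loss can exceed the entire gain available under a privacy constraint. My guarantees are multiplicative, and the benchmark is the best prediction-private mechanism.

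The proof of Theorem 1 borrows an idea from work on suprema of random processes, namely to accumulate a rate–distortion functional across scales. J. Liu (2025) and Zadik (2026) use this idea for Gaussian processes, and Liu and Zadik (2026) use it to reprove the theorem of Bednorz and Latała (2014). Hua, Song, and Tudose (2026) show that feasible posterior means, after slight shrinking, can be induced by a logit rule. The task here is to induce prescribed posterior marginals while bounding each individual's influence at *every* type profile. I use none of these theorems in the proofs.

**Organization of the Paper.** Section 2 presents the model and the replication results. Section 3 applies them to design with incentive constraints. Section 4 discusses the role of the assumptions, and Section 5 concludes. Proofs are in the appendices.

## 2. Replicating Interim Allocations

### 2.1. Model Setup

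There are $N$ individuals. Individual $n$ has a type $\theta_n$ in a finite set $T_n$, drawn from a full-support distribution $\mu_n$. Let $\Theta=\times_nT_n$. Except in Example 2, types are independent.

A *mechanism* is a mapping $x:\Theta\to\Delta(A)$, where $A$ is a finite set of publicly observed outcomes. Its *ex ante lottery* and *interim rules* are

$$p_x(a):=\mathbb E[x(a|\theta)],\qquad x_n(a|t):=\mathbb E[x(a|\theta)\mid\theta_n=t].$$

Write $\theta\mathcal N\theta'$ if two profiles differ in exactly one coordinate. With the convention $0/0=1$, the benchmark prediction privacy (BPP) loss of T. Liu (2026) and the differential privacy (DP) loss of Dwork et al. (2006) are

$$L_{BPP}(x):=\max_{a,n,t,t'}\log\frac{x_n(a|t)}{x_n(a|t')},\qquad L_{DP}(x):=\max_{a,\ \theta\mathcal N\theta'}\log\frac{x(a|\theta)}{x(a|\theta')}.$$

Averaging over the other types gives $L_{BPP}\le L_{DP}$. Table 1 shows that no reverse inequality holds. I therefore compare the two standards through the interim rules they allow.

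**Definition 1 (Replication).** Mechanism $y$ *$\alpha$-replicates* mechanism $x$ if

$$y_n(\cdot|t)=\alpha\,x_n(\cdot|t)+(1-\alpha)\,p_x\qquad\text{for all }n\text{ and }t\in T_n.$$

In words, the two mechanisms have the same ex ante lottery, and the interim effect of each report on each outcome is multiplied by exactly $\alpha$.

### 2.2. Replication at the Same Budget

Let $p_{\min}$ denote the smallest positive value of $p_x$.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Suppose types are independent, $0<\delta\le1$, and $L_{BPP}(x)\le\delta$. Let $R:=\min\{N\delta^2,\log(1/p_{\min})\}$. Then some mechanism $y$ with $L_{DP}(y)\le\delta$ $\alpha$-replicates $x$, where*

$$\alpha=\frac{c}{\log(2+R)}.$$

The mechanism $x$ may be deterministic, and it may disclose an individual's type to anyone who knows one other type. The mechanism $y$ is constructed using the prior, but its privacy guarantee does not rely on it. If the prior is misspecified, the interim rules of $y$ may change, while its DP loss remains at most $\delta$. The proof gives $c=1/42000$, which I have not tried to improve.

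**Proof Idea of Theorem 1.** The interim rules of DP mechanisms with ex ante lottery $p_x$ form a convex set. By separation, it suffices to fix an objective that is additive in types and find a DP mechanism that earns a share $\alpha$ of what $x$ earns.

A natural candidate chooses outcomes with log-odds proportional to the objective. The difficulty is the constant of proportionality, $\beta$. A small $\beta$ wastes the privacy budget of individuals with small stakes. A large $\beta$ requires truncating large stakes, and the appropriate center for the truncation depends on which outcomes are being compared.

I let an auxiliary information design problem select the centers. It sorts outcomes into groups, trading the dispersion of stakes within groups against the information the grouping carries. The mechanism draws a group without looking at the types and applies a truncated logit rule within it. If the types predicted the truncated stakes well, they could be used to improve the grouping. Optimality rules this out, so the stakes remain variable given the types. This variability is what makes a logit rule profitable.

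The argument shows that doubling $\beta$ raises the value of the auxiliary problem by little more than a constant times the best DP payoff. After about $\log(2+R)$ doublings, that value bounds a constant share of the payoff of $x$.

### 2.3. Replication at a Larger Budget

A *logit mechanism* chooses from a subset of $A$ with probabilities

$$y(a|\theta)\ \propto\ \exp\Big(b_a+\sum_n\lambda_a(n,\theta_n)\Big),$$

for some intercepts $b_a$ and scores $\lambda_a(n,t)$. For two mechanisms with the same ex ante lottery $p$, define the interim distance by

$$\operatorname{dist}(x,y)^2:=\sum_n\sum_{t\in T_n}\mu_n(t)\sum_{a:\,p(a)>0}\frac{\big(x_n(a|t)-y_n(a|t)\big)^2}{p(a)}.$$

Viewing $p_x$ as a constant mechanism, $\operatorname{dist}(x,p_x)$ measures the total interim responsiveness of $x$.

**Theorem 2.** *Suppose types are independent, $0<\delta\le\varepsilon\le1$, and $L_{BPP}(x)\le\delta$. Then there is a logit mechanism $y$ with $p_y=p_x$, $L_{DP}(y)\le\varepsilon$, and*

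$$\operatorname{dist}(x,y)\le\Big(\frac{10\,\delta}{\varepsilon}\Big)^{1/3}\operatorname{dist}(x,p_x).$$

The mechanism is obtained by fitting a multinomial logit model to $x$, using maximum likelihood with a quadratic penalty on the scores. No privacy constraint is imposed in the fit. The first-order conditions turn the interim bound on $x$ into a bound on every score, and this yields differential privacy.

Combining the two constructions removes the error.

**Corollary 1.** *For all $\alpha,\underline p\in(0,1)$, there is a constant $K$, depending only on $\alpha$ and $\underline p$, with the following property. If types are independent, $0<\delta\le1/K$, $L_{BPP}(x)\le\delta$, and $p_{\min}\ge\underline p$, then some $y$ with $L_{DP}(y)\le K\delta$ $\alpha$-replicates $x$.*

## 3. Optimal Design with Incentive Constraints

### 3.1. Revenue and Welfare

Suppose individual $n$ has private value $v_n(\theta_n,a)$ and quasi-linear utility. The outcome is public, while reports and transfers are confidential. The *welfare gain* of a mechanism is the welfare it adds to its own ex ante lottery:

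$$G(v,x):=\sum_n\sum_{t\in T_n}\mu_n(t)\sum_av_n(t,a)\big(x_n(a|t)-p_x(a)\big).$$

This is the part of welfare that comes from using personal information.

Let $U_{BPP}(\delta)$ be the supremum of the designer's objective over mechanisms and transfers that satisfy $L_{BPP}\le\delta$, Bayesian incentive compatibility, and interim individual rationality with a zero outside option. Define $U_{DP}(\delta)$ analogously.

**Proposition 1.** *Suppose types are independent, values are private and nonnegative, transfers are confidential, and $0<\delta\le1$. If the objective is expected revenue or the welfare gain, then*

$$\frac{c}{4\log\big(2+\min\{N\delta^2,\log|A|\}\big)}\;U_{BPP}(\delta)\ \le\ U_{DP}(\delta)\ \le\ U_{BPP}(\delta).$$

Proposition 1 covers combinatorial auctions, assignment problems, and the choice among many public projects. It does not require solving either design problem, because replication multiplies both sides of every incentive comparison by the same number.

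### 3.2. Application to Voting

Suppose each voter rates each alternative on a scale from $0$ to $M$. Approval preferences correspond to $M=1$. Here the comparison does not depend on the number of voters or alternatives.

**Theorem 3.** *Suppose types are independent, $v_n(t,a)\in\{0,1,\dots,M\}$ for an integer $M\ge1$, $0<\delta\le\varepsilon\le1$, and $L_{BPP}(x)\le\delta$. Let $y$ be the logit mechanism with scores $\frac{\varepsilon}{2M}v_n(t,a)$ and intercepts chosen so that $p_y=p_x$. Then $L_{DP}(y)\le\varepsilon$ and*

$$G(v,y)\ \ge\ \frac{G(v,x)}{1+19M\delta/\varepsilon}.$$

Under approval preferences, a weighted exponential mechanism thus secures a fixed share of the gain of any prediction-private rule at the same budget. It secures almost all of that gain when $\varepsilon/\delta$ is large. The lottery $y(\cdot|\theta)$ maximizes expected welfare plus a term that does not depend on types. Groves transfers therefore make truth-telling a dominant strategy, as in Huang and Kannan (2012). In this environment, the designer can move both privacy and incentives from the interim to the ex post standard at a bounded cost.

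## 4. Further Discussions

Three examples mark the limits of the results. In each, types and outcomes take values in $\{-1,1\}$, and each type is uniformly distributed. With two outcomes, $L_{DP}(y)\le\varepsilon$ implies that changing one type moves $y(1|\theta)$ by at most $\tanh(\varepsilon/2)\le\varepsilon/2$.

**Example 1 (Full Replication Is Impossible).** Let types be independent, let $N\ge3$ be odd, and let $x$ be majority rule, so that $L_{BPP}(x)=O(N^{-1/2})$. The quantity $\mathbb E[a\sum_n\theta_n]$ depends only on the interim rules, and majority rule is its unique maximizer. Hence the only mechanism that $1$-replicates $x$ is $x$ itself, whose DP loss is infinite. The restriction $\alpha<1$ in Corollary 1 is therefore necessary. □

**Example 2 (Correlated Types).** Let $N=2$ and $\Pr(\theta_1\ne\theta_2)=\gamma\in(0,1)$. Let $x$ announce $\theta_1$ when the types differ and toss a fair coin otherwise. Its BPP loss is $\delta=\log\frac{1+\gamma}{1-\gamma}$, and $\mathbb E[a(\theta_1-\theta_2)]=2\gamma$. If $y$ $\alpha$-replicates $x$ and $L_{DP}(y)\le\delta$, then

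$$2\alpha\gamma=2\gamma\big(y(1|1,-1)-y(1|-1,1)\big)\le2\gamma\delta.$$

Thus $\alpha\le\delta$, which vanishes with $\gamma$. Theorem 1 fails even with two individuals and two equally likely outcomes. □

**Example 3 (Nonadditive Objectives).** Let $N=2$, let types be independent, and let the designer maximize $\mathbb E[a\theta_1\theta_2]$. Announcing $\theta_1\theta_2$ has zero BPP loss and earns $1$. A mechanism with DP loss at most $\varepsilon$ earns at most $\varepsilon/2$. □

**Remark 1 (Larger Budgets).** If $L_{BPP}(x)\le\delta$ with $\delta>1$, then $e^{-\delta}x+(1-e^{-\delta})p_x$ has BPP loss at most one. Theorem 1 therefore continues to hold with $\alpha$ multiplied by $e^{-\delta}$.

## 5. Concluding Remarks

Differential privacy is often thought costly because it guards against an implausibly well-informed observer. With independent types, an additive objective, and a budget of at most one, this paper bounds that cost. Any larger advantage of Prediction Privacy at such budgets must come from correlation, from objectives that depend on interactions between types, or from constraints that interim rules do not capture. Two questions remain.

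**The Logarithmic Factor.** The term $\log(2+R)$ arises because the proof treats each scale of the objective with a separate mechanism. Removing it by this method would require serving all scales within one privacy budget. I have neither such a construction nor a lower bound showing that $\alpha$ must vanish.

**Ex Post Constraints.** Replication preserves feasibility constraints on outcomes and Bayesian incentive constraints. It need not preserve requirements that tie the outcome to the realized profile, such as stability in matching. The comparison of the two standards under approximate versions of such requirements is open.

# Appendices

## A. Proofs of Section 2

Throughout, types are independent, and outcomes with zero ex ante probability are discarded. I call a mechanism *$\delta$-DP* if its DP loss is at most $\delta$. Mixtures and garblings of $\delta$-DP mechanisms are $\delta$-DP. Relative entropy is denoted by $KL$ and mutual information by $I$.

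Let $\mathcal H$ be the space of real functions of pairs $(n,t)$ with $t\in T_n$. Define

$$\langle u,w\rangle:=\sum_{n,t}\mu_n(t)u(n,t)w(n,t),\qquad\|u\|^2:=\langle u,u\rangle,\qquad u[\theta]:=\sum_nu(n,\theta_n).$$

Say $u$ is *centered* if $\sum_t\mu_n(t)u(n,t)=0$ for all $n$. *Centering* subtracts these means and is an orthogonal projection.

For a mechanism $x$, define $g^x_a\in\mathcal H$ by

$$g^x_a(n,t):=\frac{x_n(a|t)}{p_x(a)}-1.$$

Each $g_a^x$ is centered, and $\sum_ap_x(a)g^x_a=0$. The posterior of $\theta_n$ given $a$ has density $1+g^x_a(n,\cdot)$ with respect to $\mu_n$. Mechanism $y$ $\alpha$-replicates $x$ if and only if $p_y=p_x$ and $g^y=\alpha g^x$.

I identify values with the family $v_a(n,t):=v_n(t,a)$, so that $G(v,x)=\sum_ap_x(a)\langle v_a,g^x_a\rangle$. Centering $v$ does not change the gain. If $v$ is centered, then $G(v,x)=\mathbb E\,v_a[\theta]$, which is linear in $x$.

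### A.1. Preliminary Lemmas

**Lemma A.1.** *Suppose $L_{BPP}(x)\le\delta\le1$, and let $\kappa:=e^\delta-1\le(e-1)\delta$. Then:*

1. *Each $g^x_a(n,\cdot)$ takes values in an interval of length $\kappa$ that contains $0$. In particular, $\|g^x_a\|^2\le N\delta^2$.*
2. *For every $r\in\Delta(A)$, $\big\|\sum_ar(a)g^x_a\big\|^2\le6\,KL(r\|p_x)$.*

*Proof.* The density $1+g_a^x(n,\cdot)$ has mean one, and its maximum is at most $e^\delta$ times its minimum. Its minimum is at most one, so its range has length at most $\kappa$ and its maximum is at most $e$. Its variance is at most $\kappa^2/4\le\delta^2$. This proves Part 1.

For Part 2, let $\nu$ be the distribution of $\theta$ obtained by drawing $a$ from $r$ and then drawing $\theta$ from the posterior under $x$ given $a$. Its marginal $\nu_n$ has density $1+u(n,\cdot)\le e$, where $u:=\sum_ar(a)g^x_a$. Then

$$KL(r\|p_x)\ \ge\ KL(\nu\|\otimes_n\mu_n)\ \ge\ \sum_nKL(\nu_n\|\mu_n)\ \ge\ \frac{\|u\|^2}{2e}.$$

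The first inequality is data processing, and the second holds because the prior is a product. The third uses $z\log z-z+1\ge(z-1)^2/(2e)$ on $[0,e]$. *Q.E.D.*

Say that scores $\lambda$ have *width* $\ell$ if, for every $a$ and $n$, some interval of length $\ell$ contains $0$ and all the values $\lambda_a(n,t)$. Given a logit mechanism $y$, let $\Psi(\theta):=\log\sum_a\exp(b_a+\lambda_a[\theta])$. For families $u=(u_a)$ and $w=(w_a)$ in $\mathcal H$, define

$$\hat u(\theta):=\sum_ay(a|\theta)u_a,\qquad\mathcal E(u,w):=\mathbb E\big\langle u_a-\hat u(\theta),\,w_a-\hat w(\theta)\big\rangle,$$

where $(\theta,a)$ is generated by $y$.

**Lemma A.2.** *Fix scores $\lambda$ of width $\varepsilon/2$. Any full-support ex ante lottery can be obtained by a choice of intercepts. Moreover, for all intercepts:*

1. *$y$ is $\varepsilon$-DP.*
2. *$I(a;\theta)\le G(\lambda,y)\le e^\varepsilon\mathcal E(\lambda,\lambda)$.*
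3. *If $\lambda$ is centered, then $G(\lambda,y)\ge e^{-\varepsilon}\mathcal E(\lambda,\lambda)$.*
4. *If $v$ is centered and $(v_a-v_{a'})(\lambda_a-\lambda_{a'})\ge0$ in every coordinate for all $a,a'$, then $G(v,y)\ge e^{-2\varepsilon}\mathcal E(v,\lambda)$.*

*Proof.* Given a full-support lottery $r$, minimize $\mathbb E\Psi-\sum_ar(a)b_a$ over $b$. The objective is unchanged by adding a common constant to the intercepts, and it diverges as $\max_ab_a-\min_ab_a\to\infty$. A minimizer therefore exists, and its first-order condition is $p_y=r$.

Changing one type moves each $\lambda_a[\theta]$, and hence $\Psi(\theta)$, by at most $\varepsilon/2$. This proves Part 1.

For $\xi\in[0,1]$, let $y^\xi_{n,t}(\cdot|\theta)$ be the logit lottery in which $\lambda_a(n,\theta_n)$ is replaced by $\xi\lambda_a(n,t)$. It equals $y(\cdot|t,\theta_{-n})$ at $\xi=1$, and it does not depend on $t$ at $\xi=0$. For centered $v$, independence gives

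$$\begin{aligned}G(v,y)&=\sum_{n,t}\mu_n(t)\,\mathbb E\sum_av_a(n,t)\big(y^1_{n,t}(a|\theta)-y^0_{n,t}(a|\theta)\big)\\&=\sum_{n,t}\mu_n(t)\int_0^1\mathbb E\operatorname{Cov}_{a\sim y^\xi_{n,t}(\cdot|\theta)}\big(v_a(n,t),\lambda_a(n,t)\big)\,d\xi.\end{aligned}\tag{1}$$

Replacing $y^\xi_{n,t}$ by $y$ in the last expression yields $\mathcal E(v,\lambda)$. By the width condition, $y^\xi_{n,t}(a|\theta)/y(a|\theta)\in[e^{-\varepsilon},e^\varepsilon]$.

A covariance is half the expected product of the differences between two independent draws. Under the hypothesis of Part 4, this product is nonnegative, and the probability of each pair of draws changes by a factor of at least $e^{-2\varepsilon}$. This proves Part 4.

A variance is the smallest mean squared deviation from a constant, so it changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Taking $v=\lambda$ in (1) proves Part 3, and also the second inequality of Part 2 for centered $\lambda$. That inequality extends to general $\lambda$. Indeed, centering preserves the width, the gain, and (after adjusting intercepts) the mechanism, and it weakly lowers $\mathcal E(\lambda,\lambda)$.

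Finally, let $P$ be the joint law of $(\theta,a)$ and $Q$ the product of its marginals. Up to terms that depend only on $a$ or only on $\theta$, $\log(P/Q)$ equals $\lambda_a[\theta]$. Hence $G(\lambda,y)=KL(P\|Q)+KL(Q\|P)\ge I(a;\theta)$. *Q.E.D.*

### A.2. Proof of Theorem 1

I prove a more general result, whose hypotheses do not refer to a mechanism.

**Proposition A.1.** *Let $0<\delta\le1$ and $R\ge0$, and let $p\in\Delta(A)$ have full support. Let $g=(g_a)$ be a centered family with $\sum_ap(a)g_a=0$. Suppose that, for all $a\in A$ and $r\in\Delta(A)$,*

$$\|g_a\|_\infty\le2\delta,\qquad\|g_a\|^2\le6R,\qquad\Big\|\sum_{a'}r(a')g_{a'}\Big\|^2\le6\,KL(r\|p).\tag{2}$$

*Then there is a $\delta$-DP mechanism $y$ with $p_y=p$ and $g^y=cg/\log(2+R)$, where $c=1/42000$.*

*Proof of Theorem 1.* By Lemma A.1, $g^x$ satisfies (2). The bound $\|g_a^x\|^2\le6\log(1/p_{\min})$ is Part 2 of that lemma with $r$ degenerate. Apply Proposition A.1. *Q.E.D.*

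The main step toward Proposition A.1 is the next lemma. For $\beta>0$ and $u\in\mathcal H$, define

$$h_\beta(u):=\max_{\|w\|_\infty\le\delta}\Big\{\langle u,w\rangle-\frac{\|w\|^2}{2\beta}\Big\}.$$

The maximizer, denoted by $\psi_\beta(u)$, truncates each coordinate of $\beta u$ to $[-\delta,\delta]$. It is the gradient of $h_\beta$ and is $\beta$-Lipschitz. Therefore, for all $d\in\mathcal H$,

$$h_\beta(u-d)\le h_\beta(u)-\langle\psi_\beta(u),d\rangle+\frac\beta2\|d\|^2.\tag{3}$$

Using $w=\psi_{2\beta}(u)$ in the definition of $h_\beta$, together with $|\psi_{2\beta}|\le2|\psi_\beta|$, gives

$$h_{2\beta}(u)-h_\beta(u)\le\frac{\|\psi_{2\beta}(u)\|^2}{4\beta}\le\frac{\|\psi_\beta(u)\|^2}{\beta}.\tag{4}$$

**Lemma A.3.** *Let $0<\delta\le1$, and let $q$ be a full-support lottery on a finite set $A'$. Let $v$ be a centered family, and let $V'$ be the maximum of $G(v,y)$ over $\delta$-DP mechanisms with $p_y=q$. Suppose a family $f$ and a number $\eta\ge0$ satisfy $\|f_a\|_\infty\le\delta/2$ for all $a$, and*

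$$\Big\|\sum_ar(a)f_a\Big\|^2\le\frac{KL(r\|q)+\eta}{4}\qquad\text{for all }r\in\Delta(A').\tag{5}$$

*Then, for every $\beta_0>0$ and every integer $D\ge1$,*

$$\mathbb E_q\langle v_a,f_a\rangle\le\mathbb E_q\,h_{\beta_0}(v_a)+\frac{\eta}{\beta_0}+\frac{\mathbb E_q\|f_a\|^2}{2^{D+1}\beta_0}+60DV'.$$

*Proof.* A *grouping* consists of a finitely valued random variable $k$, jointly distributed with $a\sim q$, and a center $m_k\in\mathcal H$ for each value of $k$. Define

$$\Phi(\beta):=\min_{\text{groupings}}\ \mathbb E\big[h_\beta(v_a-m_k)+\langle m_k,f_a\rangle\big]+\frac{I(a;k)}{\beta}.$$

The minimum is attained. To see this, note that $h_\beta$ grows with asymptotic slope $\delta$ in each coordinate, while $\|f_a\|_\infty\le\delta/2$. The centers can thus be restricted to a fixed compact set. Hence

$$r\mapsto\min_m\mathbb E_r\big[h_\beta(v_a-m)+\langle m,f_a\rangle\big]+KL(r\|q)/\beta$$

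is continuous on $\Delta(A')$. The value $\Phi(\beta)$ is its convex envelope at $q$, which finitely many posteriors attain.

(Step 1: A Mechanism from the Optimal Grouping) Fix $\beta$ and an optimal grouping, and write $\psi:=\psi_\beta(v_a-m_k)$. Consider the following mechanism. Draw $k$ from its marginal distribution, independently of $\theta$. Then run the logit mechanism with scores $\psi_\beta(v_a-m_k)/4$ whose ex ante lottery is the conditional law of $a$ given $k$, using only the support of that law.

The scores have width $\delta/2$, so this mechanism is $\delta$-DP. The pair $(k,a)$ has the same law as in the grouping, so the ex ante lottery is $q$. Let hats denote expectations conditional on $(k,\theta)$, and set

$$W:=\mathbb E\|\psi-\hat\psi\|^2,\qquad J:=I(a;\theta\mid k).$$

Given $k$, each coordinate of $\psi$ is a nondecreasing, $\beta$-Lipschitz function of the same coordinate of $v_a$. Their covariance under any lottery is thus at least $1/\beta$ times the variance of that coordinate of $\psi$. Applying Parts 4 and 2 of Lemma A.2 for each $k$ and averaging, we get $V'\ge e^{-2}W/(4\beta)$ and $J\le eW/16$. Hence

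$$W\le30\beta V',\qquad J\le W/5.\tag{6}$$

(Step 2: Using Optimality) Consider the finer grouping $(k,\theta)$ with centers $m_k+(\hat\psi-\hat f)/\beta$. Its information term is higher by $J/\beta$. By (3), its remaining term is lower by at least $\mathbb E\|\hat\psi-\hat f\|^2/(2\beta)$. Since the original grouping is optimal,

$$\mathbb E\|\hat\psi-\hat f\|^2\le2J.$$

Applying (5) to the conditional law of $a$ given $(k,\theta)$ yields $\mathbb E\|\hat f\|^2\le(I(a;k)+J+\eta)/4$. Combining these bounds with (6),

$$\begin{aligned}\mathbb E\|\psi\|^2&\le W+2\,\mathbb E\|\hat\psi-\hat f\|^2+2\,\mathbb E\|\hat f\|^2\\&\le W+\frac92J+\frac{I(a;k)+\eta}{2}\ \le\ 60\beta V'+\frac{I(a;k)+\eta}{2}.\end{aligned}\tag{7}$$

(Step 3: Doubling) Evaluate the objective for $2\beta$ at the grouping that is optimal for $\beta$. By (4) and (7),

$$\Phi(2\beta)-\Phi(\beta)\le\frac{\mathbb E\|\psi\|^2}{\beta}-\frac{I(a;k)}{2\beta}\le60V'+\frac{\eta}{2\beta}.$$

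Summing over $\beta=\beta_0,2\beta_0,\dots,2^{D-1}\beta_0$ gives

$$\Phi(2^D\beta_0)\le\Phi(\beta_0)+60DV'+\eta/\beta_0.$$

The trivial grouping with center $0$ shows that $\Phi(\beta_0)\le\mathbb E_qh_{\beta_0}(v_a)$. Taking $w=f_a$ in the definition of $h_\beta$ shows that, for every $\beta$,

$$\Phi(\beta)\ge\mathbb E_q\langle v_a,f_a\rangle-\mathbb E_q\|f_a\|^2/(2\beta).$$

Setting $\beta=2^D\beta_0$ completes the proof. *Q.E.D.*

*Proof of Proposition A.1.* (Step 1: Separation) Let $\mathcal W$ be the space of centered families $v$ with $\sum_ap(a)v_a=0$. The families $g^y$, for $\delta$-DP mechanisms $y$ with $p_y=p$, form a compact convex subset of $\mathcal W$. Fix a nonzero $v\in\mathcal W$, and let $V$ be the maximum of $G(v,y)$ over these mechanisms. By the separating hyperplane theorem, it suffices to show

$$\sum_ap(a)\langle v_a,g_a\rangle\le42000\,\log(2+R)\,V.\tag{8}$$

I will use the following fact twice:

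$$\text{if }y\text{ is }\delta\text{-DP and }p_y\le2p,\text{ then }G(v,y)\le2V.\tag{9}$$

It holds because $y/2+(p-p_y/2)$ is a $\delta$-DP mechanism with ex ante lottery $p$ and gain $G(v,y)/2$.

(Step 2: Pairwise Contests) Define the norm

$$s(u):=\max\{\langle u,w\rangle:\|w\|\le1,\ \|w\|_\infty\le\delta\},$$

and let $S:=\sum_ap(a)s(v_a)>0$. I claim that $S\le60V$.

Draw $a$ and $a'$ from $p$, independently of each other and of $\theta$. Let $u:=v_a-v_{a'}$, and let $w$ attain $s(u)$, with $uw\ge0$ in every coordinate. Set $Z:=(w[\theta]-\mathbb E\,w[\theta])/2$. Announce $a$ with probability $\sigma(Z)$ and $a'$ with probability $\sigma(-Z)$, where $\sigma(z):=1/(1+e^{-z})$. Changing one type moves $Z$ by at most $\delta$, and $\log\sigma$ is $1$-Lipschitz. The mechanism is therefore $\delta$-DP. Its ex ante lottery is at most $2p$.

Let $Z_n:=Z-w(n,\theta_n)/2$, which does not depend on $\theta_n$. Since $v$ is centered, the gain conditional on the pair $(a,a')$ is

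$$\mathbb E\big[\sigma(Z)u[\theta]\big]=\sum_{n,t}\mu_n(t)\,\mathbb E\Big[u(n,t)\Big(\sigma\big(Z_n+\tfrac12w(n,t)\big)-\sigma(Z_n)\Big)\Big].$$

Every integrand is nonnegative. Since $\operatorname{Var}Z\le1/4$, the event $|Z|\le1$ has probability at least $3/4$. On this event, both arguments of $\sigma$ lie in $[-2,2]$, where $\sigma'>1/10$. The conditional gain is thus at least $\frac3{80}s(u)\ge s(u)/30$.

Because $\sum_{a'}p(a')v_{a'}=0$, Jensen's inequality gives $\mathbb E\,s(v_a-v_{a'})\ge S$. The claim follows from (9).

(Step 3: Outcomes with Comparable Stakes) Let $s_j:=2^jS$. Partition $A$ into

$$B_0:=\{a:s(v_a)\le s_0\},\qquad B_j:=\{a:s_{j-1}<s(v_a)\le s_j\}\quad(j\ge1),$$

and ignore empty cells. Let $\rho_j:=\sqrt{p(B_j)}$ and $\Lambda:=\sum_j\rho_j$. Markov's inequality gives $\rho_j^2\le2^{1-j}$. Hence

$$1\le\Lambda\le5,\qquad\sum_j\rho_j^2s_j\le3S,\tag{10}$$

where the last bound uses $s_j<2s(v_a)$ on $B_j$ for $j\ge1$.

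Fix $j$, and write $B=B_j$ and $\rho=\rho_j$. Add a dummy outcome $o$, and define on $A':=B\cup\{o\}$

$$q(a):=p(a)/\rho,\quad f_a:=g_a/12\quad(a\in B),\qquad q(o):=1-\rho,\quad v_o=f_o:=0.$$

If $\rho=1$, omit $o$. Note that $q(B)=\rho$ and $\|f_a\|_\infty\le\delta/2$.

I verify (5) with $\eta=\rho$. Take $r\in\Delta(A')$ with $z:=r(B)>0$; the case $z=0$ is trivial. Let $r_B$ and $p_B$ be the conditional lotteries on $B$, and let $\chi$ be the relative entropy of $(z,1-z)$ with respect to $(\rho,1-\rho)$. Then $KL(r\|q)=\chi+z\,KL(r_B\|p_B)$.

The inequality $(1-z)\log\frac{1-z}{1-\rho}\ge\rho-z$ gives $z\log(z/\rho)\le\chi+z$. The variational formula for relative entropy gives $z\le\chi+\log(1-\rho+e\rho)\le\chi+2\rho$. Since $z\log(1/z)\le1/2$,

$$z^2\log\frac1\rho=z^2\log\frac z\rho+z^2\log\frac1z\le\chi+\frac32z\le3(\chi+\rho).$$

Applying (2) to $r_B$, we obtain

$$\Big\|\sum_{a\in B}r(a)g_a\Big\|^2\le6z^2\Big(KL(r_B\|p_B)+2\log\frac1\rho\Big)\le36\big(KL(r\|q)+\rho\big).$$

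Dividing by $144$ gives (5).

Now apply Lemma A.3 with $\beta_0=1/s_j$ and $D=\lceil\log_2(2+R)\rceil$, and denote its value $V'$ by $V_j$. For $a\in B$ and $\|w\|_\infty\le\delta$, we have $\langle v_a,w\rangle\le s_j\max\{1,\|w\|\}$. This implies $h_{\beta_0}(v_a)\le s_j$. Also, $h_{\beta_0}(v_o)=0$ and $\|f_a\|^2\le R\le2^D$. Each of the first three terms in the bound of Lemma A.3 is therefore at most $\rho s_j$. Multiplying that bound by $12\rho$ yields

$$\sum_{a\in B_j}p(a)\langle v_a,g_a\rangle\le36\rho_j^2s_j+720D\rho_jV_j.\tag{11}$$

(Step 4: Combining the Cells) Draw $j$ with probability $\rho_j/\Lambda$, run a mechanism that attains $V_j$, and replace the dummy outcome by an independent draw from $p$. This mechanism is $\delta$-DP, and its ex ante lottery is at most $p/\Lambda+p\le2p$. Since $\sum_ap(a)v_a=0$, its gain is $\sum_j\rho_jV_j/\Lambda$. By (9) and (10), $\sum_j\rho_jV_j\le10V$.

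Summing (11) over $j$ and using (10) and Step 2,

$$\sum_ap(a)\langle v_a,g_a\rangle\le108S+7200DV\le14000DV.$$

Since $D\le3\log(2+R)$, this proves (8). *Q.E.D.*

### A.3. Proofs of Theorem 2 and Corollary 1

The following lemma compares a logit mechanism with an arbitrary mechanism.

**Lemma A.4.** *Let $y$ be a logit mechanism with centered scores $\lambda$, and let $x$ satisfy $p_x=p_y$. Then*

$$G(\lambda,x)-G(\lambda,y)\le\mathcal E(\lambda,g^x).$$

*Proof.* Generate $(\theta,a)$ by $y$. Then draw $\theta'$ from the posterior under $x$ given $a$, conditionally independently of $\theta$. Since $p_x=p_y$, both $\theta$ and $\theta'$ are distributed according to the prior. By Jensen's inequality,

$$\Psi(\theta')-\Psi(\theta)=\log\sum_{a'}y(a'|\theta)\,e^{\lambda_{a'}[\theta']-\lambda_{a'}[\theta]}\ \ge\ \hat\lambda(\theta)[\theta']-\hat\lambda(\theta)[\theta].$$

The left side has mean zero. Conditional on $(\theta,a)$, the mean of $\hat\lambda(\theta)[\theta']$ is $\langle\hat\lambda(\theta),g^x_a\rangle$. The mean of $\hat\lambda(\theta)[\theta]$ is $G(\lambda,y)$. Hence $\mathbb E\langle\hat\lambda(\theta),g^x_a\rangle\le G(\lambda,y)$. The result follows because $\mathcal E(\lambda,g^x)=G(\lambda,x)-\mathbb E\langle\hat\lambda(\theta),g^x_a\rangle$. *Q.E.D.*

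*Proof of Theorem 2.* Write $p=p_x$ and $\|u\|_p^2:=\sum_ap(a)\|u_a\|^2$. Let $\kappa:=e^\delta-1$ and $\zeta:=\varepsilon/(2\kappa)$.

(Step 1: The Fit) Over intercepts $b$ and centered scores $\lambda$, minimize

$$\mathbb E\Psi-\sum_ap(a)\big(b_a+\langle\lambda_a,g^x_a\rangle\big)+\frac{\|\lambda\|_p^2}{2\zeta}.$$

The first two terms together equal the expectation of $-\log y(a|\theta)$ under $x$, which is nonnegative. Hence $\lambda$ is bounded on lower contour sets. As in Lemma A.2, so is $b$, up to a common constant. A minimizer therefore exists. Its first-order conditions are

$$p_y=p,\qquad\lambda=\zeta d,\quad\text{where }d:=g^x-g^y.\tag{12}$$

(Step 2: Privacy) Fix $n,t,t'$, and let $a$ maximize $\lambda_a(n,t)-\lambda_a(n,t')$. Changing the report from $t'$ to $t$ multiplies the logit weight of $a$ by at least as much as the weight of any other outcome. Thus $y(a|t,\theta_{-n})\ge y(a|t',\theta_{-n})$ for all $\theta_{-n}$. By independence, $g^y_a(n,t)\ge g^y_a(n,t')$. Equation (12) and Lemma A.1 then give

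$$\lambda_a(n,t)-\lambda_a(n,t')\le\zeta\big(g^x_a(n,t)-g^x_a(n,t')\big)\le\zeta\kappa=\varepsilon/2.$$

Since $a$ is a maximizer, the bound $\varepsilon/2$ holds for all outcomes. The scores are centered, so they have width $\varepsilon/2$, and $y$ is $\varepsilon$-DP.

(Step 3: Accuracy) By (12), $G(\lambda,x)-G(\lambda,y)=\zeta\|d\|_p^2\ge0$. Part 3 of Lemma A.2 then gives

$$\mathcal E(\lambda,\lambda)\le e^\varepsilon G(\lambda,y)\le e^\varepsilon G(\lambda,x)\le e^\varepsilon\zeta\|d\|_p\|g^x\|_p.$$

By Lemma A.4, the Cauchy–Schwarz inequality, and $\mathcal E(g^x,g^x)\le\|g^x\|_p^2$,

$$\zeta^2\|d\|_p^4\le\mathcal E(\lambda,\lambda)\,\|g^x\|_p^2\le e^\varepsilon\zeta\|d\|_p\|g^x\|_p^3.$$

Therefore $\|d\|_p^3\le(e^\varepsilon/\zeta)\|g^x\|_p^3$, and $e^\varepsilon/\zeta\le2e(e-1)\delta/\varepsilon\le10\delta/\varepsilon$. Finally, $\|d\|_p=\operatorname{dist}(x,y)$ and $\|g^x\|_p=\operatorname{dist}(x,p_x)$. *Q.E.D.*

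*Proof of Corollary 1.* Take $K\ge1$, let $\varepsilon=K\delta\le1$, and let $y$ and $d$ be as in the preceding proof. Step 2 gives $\|d_a\|_\infty\le\kappa\le2\delta$. Theorem 2 and Lemma A.1 give

$$\|d_a\|^2\le\|d\|_p^2/\underline p\le(10/K)^{2/3}\cdot6\log(1/\underline p)/\underline p.$$

Define $u:=\frac{\alpha\log3}{c(1-\alpha)}\,d$, which is centered and has mean zero under $p$. If $K$ is large enough, depending only on $\alpha$ and $\underline p$, then $\|u_a\|_\infty\le2\varepsilon$ and $\|u_a\|\le1$ for all $a$. By Pinsker's inequality,

$$\Big\|\sum_ar(a)u_a\Big\|^2\le\Big(\sum_a|r(a)-p(a)|\Big)^2\le2KL(r\|p).$$

Proposition A.1, with budget $\varepsilon$ and $R=1$, gives an $\varepsilon$-DP mechanism $y'$ with $p_{y'}=p$ and $g^{y'}=\alpha d/(1-\alpha)$. The mixture $\alpha y+(1-\alpha)y'$ is $\varepsilon$-DP and has ex ante lottery $p$. Its family is $\alpha g^y+\alpha d=\alpha g^x$. *Q.E.D.*

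## B. Proofs of Section 3

*Proof of Proposition 1.* The upper bound follows from $L_{BPP}\le L_{DP}$.

For the lower bound, take a mechanism $x$ that is feasible under BPP, with interim payments $\tau_n(t)$. We may assume that its objective is nonnegative, since a constant mechanism with no payments is feasible. Let $\tilde x$ be the equal mixture of $x$ and the uniform lottery on $A$. Then $L_{BPP}(\tilde x)\le\delta$, and every outcome has probability at least $1/(2|A|)$.

Apply Theorem 1 to $\tilde x$, and let $R':=\min\{N\delta^2,\log|A|\}$. We obtain a $\delta$-DP mechanism $y$ and a fixed lottery $q$ such that

$$y_n(\cdot|t)=\alpha'x_n(\cdot|t)+(1-\alpha')q,\qquad\alpha'\ge\frac{c}{2\log(3+R')}\ge\frac{c}{4\log(2+R')}.$$

Charge $\alpha'\tau_n(t')$ for report $t'$. The interim utility of type $t$ from report $t'$ is then $\alpha'$ times its value under $x$, plus $(1-\alpha')\sum_aq(a)v_n(t,a)$. The last term is nonnegative and does not depend on the report. Incentive compatibility and individual rationality are therefore preserved. Revenue and the welfare gain are both multiplied by $\alpha'$. *Q.E.D.*

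*Proof of Theorem 3.* Let $\beta:=\varepsilon/(2M)$ and $\kappa:=e^\delta-1$, and let $\bar v$ be the centered version of $v$. After adjusting intercepts, $y$ has centered scores $\lambda=\beta\bar v$ of width $\varepsilon/2$. By Lemma A.2, the required intercepts exist and $y$ is $\varepsilon$-DP.

Draw $a$ and $a'$ from $y(\cdot|\theta)$, independently conditional on $\theta$. Draw $t$ and $t'$ from $\mu_n$, independently of each other and of everything else. For a family $u$, set

$$\Delta_nu:=u_a(n,t)-u_a(n,t')-u_{a'}(n,t)+u_{a'}(n,t').$$

For centered families, $\mathcal E(u,w)=\frac14\sum_n\mathbb E[\Delta_nu\,\Delta_nw]$.

Now $\Delta_n\bar v=\Delta_nv$ is an integer, so $|\Delta_n\bar v|\le(\Delta_n\bar v)^2$. By Lemma A.1, $|\Delta_ng^x|\le2\kappa$. Hence $\mathcal E(\bar v,g^x)\le2\kappa\,\mathcal E(\bar v,\bar v)$. Lemma A.4 and Part 3 of Lemma A.2 then give

$$G(v,x)-G(v,y)\le\mathcal E(\bar v,g^x)\le2\kappa\,\mathcal E(\bar v,\bar v)\le\frac{2\kappa e^\varepsilon}{\beta}\,G(v,y).$$

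The last inequality also shows that $G(v,y)\ge0$. Finally, $2\kappa e^\varepsilon/\beta\le4e(e-1)M\delta/\varepsilon\le19M\delta/\varepsilon$. *Q.E.D.*
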